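\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Diff}{\mathrm{Diff}_+}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\goes}{\rightsquigarrow}

\title{From Strong Controllability to Semiglobal Flow Assignment\\ by Smooth Feedback for Solvable Systems with Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper concerns real analytic systems on $\R^n$ which are affine in unconstrained controls, have an equilibrium, and whose vector fields are complete and generate a finite dimensional solvable Lie algebra. Suppose that such a system can be steered between any two points in arbitrarily short time. It is shown that every orientation preserving diffeomorphism then coincides, on any given compact set and for any given $T>0$, with the time-$T$ flow of the system under a smooth time-varying state feedback. No further condition on Lie brackets, on the linearization, or on the dimension is needed. In particular, a smooth periodic feedback can impose any rate of decay at the instants $kT$ on any prescribed ball. Examples show that the result fails for general polynomial systems, that the compact set cannot be replaced by $\R^n$, and that asymptotic stability of the equilibrium itself may be unattainable.

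\medskip\noindent
{\em Key words:} Systems with drift; Strong controllability; Smooth time-varying feedback; Solvable Lie algebras; Control of diffeomorphisms.
\end{abstract}

\section{Introduction}

This paper studies the passage from open loop steering to smooth feedback for systems with drift,
\begin{equation}\label{S}
\Sigma:\qquad \dot x=f_0(x)+\sum_{i=1}^m f_i(x)u_i .
\end{equation}
Here $x\in\R^n$, $u\in\R^m$, and the vector fields are real analytic. The system is {\em strongly controllable} if any state can be steered to any other in arbitrarily short time. This property concerns one trajectory at a time. It does not say that the steering control can be chosen continuously in the initial state, still less that a smooth feedback can generate it from the current state.

Without drift, these gaps have been closed. Coron \cite{COR92} derived global stabilization by smooth periodic feedback from the rank condition. Agrachev and Caponigro \cite{AC09} showed that a controllable driftless system on a compact manifold realizes, by feedback, every diffeomorphism isotopic to the identity.

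With drift, the general theorems either deliver discontinuous feedback \cite{CLSS97}, or are local and take continuous dependence of the steering control as a hypothesis \cite{COR95}. The realization of diffeomorphisms by feedback was raised by Brockett \cite{BRO07} for linear systems. For these, Abdelgalil and Georgiou \cite{AG24} obtained all linear maps of positive determinant, and Raginsky \cite{RAG24} the maps which are monotone in suitable coordinates. For nonlinear systems, Beauchard and Pozzoli \cite{BP26} approximate diffeomorphisms in short time by open loop flows, under conditions on Lie brackets.

Michalska and Torres-Torriti \cite{MT03} proposed to base feedback design on two hypotheses: strong controllability, and nilpotency of the Lie algebra. Their controller solves an open loop problem at each instant $kT$, so that a chosen function of the state decreases from one such instant to the next. The solution need not be continuous in the state, and they name smooth feedback and non-nilpotent systems as further goals. Their starting point \cite[Prop.~1]{MT03} is that strong controllability passes from states to flows. For open loop controls this is not correct (Example~\ref{ex1} below). It turns out to be correct on compact sets once the control is a state feedback.

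The contributions of the paper are the following.
\begin{itemize}
\item Suppose that the $f_i$ are complete, that $f_0(0)=0$, and that the Lie algebra is finite dimensional and solvable. Then strong controllability is {\em equivalent} to the exact realizability, by smooth feedback, of every orientation preserving diffeomorphism on every compact set in every time (Theorem~\ref{main}). The same is proved for the wider class of triangular systems \eqref{quad}, which contains the analytic strict feedforward systems.
\item For every strongly controllable system of this kind, and hence for every system considered in \cite{MT03}, periodic decrease on any given ball is achieved by a smooth feedback without sampling or memory (Corollary~\ref{stab}).
\item Three examples mark the limits of the result. In particular, there is a strongly controllable polynomial system for which no continuous choice of controls moves a certain segment into a certain open set.
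\end{itemize}

As compared with the results above, the continuity of the steering control is here a conclusion rather than a hypothesis. Nothing is assumed about the mechanism by which the system is controllable. The proof adds one equation at a time, as in forwarding \cite{MP96}, but it does not use the linearization at the equilibrium. If the added equation is a pure integrator, an interval of states is shortened by folding it repeatedly onto itself. Otherwise, a small dilation or rotation about a distant point is used as a long translation.

\section{Problem Definition and Assumptions}

Let $\Diff(\R^n)$ be the group of orientation preserving $C^\infty$ diffeomorphisms of $\R^n$.

\medskip\noindent
{\em {\bf Problem Definition.} Given $T>0$, a compact set $K\subset\R^n$ and $\Phi\in\Diff(\R^n)$, find a smooth feedback $u(t,x)$ under which $x(T)=\Phi(x(0))$ whenever $x(0)\in K$.}
\medskip

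Time intervals are compact and have positive length, and open loop controls are piecewise smooth. The closed ball of radius $r$ about the origin is denoted by $B_r$, and the Lie algebra generated by $f_0,\dots,f_m$ by $L(\mathcal F)$. A feedback is {\em admissible} on $I=[t_0,t_1]$ if it is $C^\infty$ and has compact support in $(t_0,t_1)\times\R^n$.

A system is in {\em quadrature form} if $x=(z_1,\dots,z_l)$, where $z_k\in\F_k$ and each $\F_k$ is $\R$ or $\C$, and
\begin{equation}\label{quad}
\dot z_k=a_k(z_1,\dots,z_{k-1},u)\,z_k+b_k(z_1,\dots,z_{k-1},u),\qquad k=1,\dots,l .
\end{equation}
The functions $a_k,b_k$ are $\F_k$-valued, real analytic, and affine in $u$. The hypotheses on $\Sigma$ are as follows.

\begin{itemize}
\item[H1.] The fields $f_0,\dots,f_m$ are real analytic and complete, $f_0(0)=0$, and at least one of the following holds:
\begin{itemize}
\item[a.] $L(\mathcal F)$ is finite dimensional and solvable;
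\item[b.] a global analytic change of coordinates brings $\Sigma$ to quadrature form.
\end{itemize}
\item[H2.] For all $x,x'\in\R^n$ and $T>0$, some control steers $x$ to $x'$ in time at most $T$.
\end{itemize}
The systems of \cite{MT03} satisfy H1.a and H2. So do all controllable linear systems.

\section{Basic Facts and Preliminary Results}

Two facts about Lie groups are needed. First, a finite dimensional Lie algebra generated by complete analytic vector fields consists of the generators of an analytic action of a simply connected Lie group $H$ \cite{PAL57}. Second, if $H$ is solvable, its connected Lie subgroups are closed and simply connected \cite[Sec.~3.18]{VAR84}. The next statement is a version of the normal forms in \cite{WN64,KAW88}.

\begin{prop}\label{normal}
Hypotheses H1.a and H2 imply H1.b.
\end{prop}

\begin{proof}
By H2, $H$ acts transitively, so $\R^n=H/H_0$. The subgroup $H_0$ is connected because $\R^n$ is simply connected. We prove the following for every connected subgroup $H_0$, by induction on its codimension $n$: there is an analytic map $\sigma:\R^n\to H$ such that $x\mapsto\sigma(x)H_0$ is a global chart in which the generators of the action have the form \eqref{quad}. The case $n=0$ is trivial.

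Let $\mathfrak i$ be the largest ideal of $\mathfrak h$ contained in $\mathfrak h_0$, and let $\mathfrak a/\mathfrak i$ be a minimal nonzero ideal of $\mathfrak h/\mathfrak i$. This ideal is abelian. By Lie's theorem it can be identified with $\R$ or $\C$ so that $\mathfrak h$ acts on it by scalars. Let $H_1$ be the connected subgroup with algebra $\mathfrak h_0+\mathfrak a$.

The space $H_1/H_0$ is simply connected, and the abelian group generated by $\mathfrak a/\mathfrak i$ acts on it transitively. It is therefore the vector space $\F=\mathfrak a/(\mathfrak a\cap\mathfrak h_0)$, of real dimension one or two. The group $H_1$ acts on it by maps $z\mapsto Az+D$ with $A,D\in\F$.

Let $\sigma_1(y)$ be given by the induction hypothesis for $H_1$. Put $\sigma(y,z)=\sigma_1(y)\exp\tilde z$, where $z\mapsto\tilde z$ is a linear lifting of $\F$ to $\mathfrak a$. This gives a global chart of $H/H_0$. For $h\in H$ we have $h\sigma_1(y)=\sigma_1(hy)\kappa(h,y)$ with $\kappa(h,y)\in H_1$, so $h(y,z)=(hy,\kappa(h,y)z)$. Differentiation in $h$ gives \eqref{quad}.
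\end{proof}

The induction below uses time dependent coordinates. Let $\Q_n$ therefore be the class of systems \eqref{quad} on $\R^n$ in which
\begin{itemize}
\item the functions $a_k,b_k$ may also depend on $t\in\R$, and are jointly real analytic;
\item any state can be steered to any other on any time interval.
\end{itemize}
All open loop solutions of such a system exist for all time. The class is preserved by time reversal. Deleting the last equation gives a system in some $\Q_d$ with $d<n$. Under H1 and H2, the system $\Sigma$ belongs to $\Q_n$ in suitable coordinates, since a trajectory can be routed through the equilibrium and wait there.

An admissible feedback $u$ on $I$ changes the drift only on a compact set. Its flow from $t_0$ to $t_1$ is thus a map $P_u\in\Diff(\R^n)$. For compact sets $K,K'$ write
\[
K\goes_I K'
\]
if, for every open $U\supset K'$, some admissible feedback on $I$ satisfies $P_u(K)\subset U$. This relation is transitive over adjacent intervals, by continuity of the second flow. To verify it, one may use any feedback which is smooth in $(t,x)$ on each of finitely many subintervals, provided that the solutions from $K$ exist on $I$. Indeed, cutting such a feedback off for large $x$ and near the ends of the subintervals changes these solutions as little as desired.

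A system in $\Q_n$ is called
\begin{itemize}
\item {\em compressible} if, for all $I$ and all compact $K$, there is a point $x$ with $K\goes_I\{x\}$;
\item {\em assignable} if, for all $I$, all compact $K$ and all $\Phi\in\Diff(\R^n)$, some admissible feedback on $I$ satisfies $P_u=\Phi$ on $K$.
\end{itemize}
In the first definition the point $x$ can be prescribed, by reserving half of $I$ for open loop steering.

Feedback laws will be obtained from families of open loop controls. Let $v(t,x)$ be a smooth control on $I$, indexed by the initial state $x$ in a submanifold of $\R^n$, and let $X_t(x)$ be the resulting state. The family is {\em embedded} on a compact subset $K$ of the submanifold if, for every $t\in I$, the map $X_t$ is injective on $K$ and has injective differential at the points of $K$.

\begin{lem}\label{family}
The trajectories from $K$ of an embedded family are generated by a smooth feedback. If $v$ vanishes near the ends of $I$, the feedback can be chosen admissible.
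\end{lem}

\begin{proof}
The map $(t,x)\mapsto(t,X_t(x))$ is injective and immersive on the compact set $I\times K$, so it embeds a neighbourhood of that set. Transport $v$ to the image. A partition of unity gives a compactly supported smooth function of $(t,x)$ which agrees with it on the image of $I\times K$. A cutoff in time gives the last assertion.
\end{proof}

Consider now a system \eqref{quad} with analytic time dependence, not necessarily controllable. Let $\gamma$ be the trajectory of a control $\bar u$ with $\gamma(0)=0$, and let $M(t)$ be the fundamental matrix of the linearization along $\gamma$, with $M(0)=\Id$. In the variables $\xi=M(t)^{-1}(x-\gamma(t))$ and $v=u-\bar u(t)$, the system reads
\begin{equation}\label{loc}
\dot\xi=B(t)v+O(|\xi|^2+|v|^2),\qquad B(t)=M(t)^{-1}[f_1\ \cdots\ f_m](t,\gamma(t)).
\end{equation}
The {\em rank} of $\bar u$ is the dimension of the span of the columns of all the matrices $B(t)$. If $\bar u$ is a polynomial, then $B$ is analytic on $\R$, and the same span is obtained from any time interval.

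The {\em Lie rank} at $(t,x)$ is the dimension at that point of the Lie algebra generated by the fields $\partial_t+f_0+\sum u_if_i$, $u\in\R^m$. By Nagano's theorem \cite[Ch.~5]{AS04} it equals the dimension of the orbit of these fields through the point. For a system in $\Q_n$ it is therefore $n+1$. The next lemma is standard; compare \cite{SON92}.

\begin{lem}\label{rank}
If the Lie rank at $(0,0)$ is $N+1$, some polynomial control has rank at least $N$.
\end{lem}

\begin{proof}
By Krener's construction \cite[Ch.~8]{AS04}, there are constant controls $u^1,\dots,u^{N+1}$ and positive durations at which the end point in $\R^{1+n}$, as a function of the durations, has rank $N+1$. Let $T$ be the total duration. The derivatives of the end point with respect to the $N$ switching instants $\tau_k$ are then independent, and they equal $M(T)B(\tau_k)(u^k-u^{k+1})$. So the columns of $B(\tau_1),\dots,B(\tau_N)$ span at least $N$ dimensions. This persists when the control is approximated in $L^1(0,T)$ by a polynomial.
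\end{proof}

In the next two propositions, $\bar u$ is a polynomial control of rank $n$. The first contracts a {\em fixed} ball by an arbitrary factor. It uses an iteration on shrinking time intervals, a device surveyed in \cite{MAR26}.

\begin{prop}\label{homothety}
Let $J=[t_0,t_1]$ and $s_N=\frac{N}{3(N+1)}|J|$. There are $r_0,C>0$ such that, for all $r\le r_0$ and $N\ge1$, system \eqref{loc} has embedded families which realize
\[
\xi\mapsto2^{-N}\xi\ \text{ on }B_r\text{ during }[t_0,t_0+s_N],\qquad
\xi\mapsto2^{N}\xi\ \text{ on }B_{2^{-N}r}\text{ during }[t_1-s_N,t_1].
\]
Their controls $v$ vanish near the ends of these intervals, and $|\xi|+|v|\le Cr^{3/4}$ throughout.
\end{prop}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\begin{prop}\label{linear}
Let $J$ be an interval, $K$ a compact set and $\Psi\in\Diff(\R^n)$. The system $\dot\eta=B(t)w$ has a smooth family of controls on $J$, indexed by $\R^n$ and vanishing near the ends of $J$, such that every $X_t$ is an injective immersion and the final map equals $\Psi$ on $K$.
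\end{prop}

\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\begin{prop}\label{criterion}
If a system in $\Q_n$ and its time reversal are compressible, the system is assignable.
\end{prop}

\begin{proof}
Let $I,K,\Phi$ be given. Divide $I$ into consecutive intervals $I_1,I_2,I_3$, and let $J=[t_0,t_1]$ lie in the interior of $I_2$. Take $\bar u$ of rank $n$, and $r=r_0$ from Proposition~\ref{homothety}. Extend $\bar u|_J$ to a smooth control which vanishes near the ends of $I_2$. Let $\Lambda_-$ be its flow from the beginning of $I_2$ to $t_0$, with values in the coordinates $\xi$. Let $\Lambda_+$ be its flow from the coordinates $\xi$ at $t_1$ to the end of $I_2$.

By hypothesis there are admissible flows $P_1$ on $I_1$ and $P_3$ on $I_3$ such that both $K'=\Lambda_-P_1(K)$ and $\Lambda_+^{-1}P_3^{-1}\Phi(K)$ lie in the interior of $B_r$. Put
\[
\Psi=\Lambda_+^{-1}P_3^{-1}\,\Phi\,P_1^{-1}\Lambda_-^{-1}\in\Diff(\R^n).
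\]
By Lemma~\ref{family}, it suffices to realize $\Psi$ on $K'$ by an embedded family of \eqref{loc} with $v=0$ near the ends of $J$.

Let $w$ be the family of Proposition~\ref{linear} for $\Psi$, $B_r$ and the middle third $J_0$ of $J$, extended by zero. Put $\epsilon=2^{-N}$. In the variables $\eta=\xi/\epsilon$ and $v/\epsilon$, system \eqref{loc} differs from the linear system by $O(\epsilon)$ in $C^2$ on compact sets. On $[t_0+s_N,t_1-s_N]\supset J_0$ apply the control
\[
v/\epsilon=w(t,\eta_0)+\varphi(t)B(t)^Tp,
\]
where $\eta_0$ is the initial state and $\varphi\ge0$ is a nonzero bump function inside $J_0$.

The end point is $\Psi(\eta_0)+Wp+O(\epsilon)$, and $W=\int\varphi BB^T$ is invertible. By the implicit function theorem, it equals $\Psi(\eta_0)$ for some $p=p_N(\eta_0)$ which tends to zero in $C^1(B_r)$. The intermediate maps converge in $C^1(B_r)$, uniformly in $t$, to those of the linear family. For large $N$ the family is therefore embedded, and it realizes $\xi\mapsto\epsilon\Psi(\xi/\epsilon)$ on $B_{\epsilon r}$. Placing it between the two families of Proposition~\ref{homothety} gives $\Psi$ on $K'$.
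\end{proof}

\section{Design of a Compressing Feedback}\label{design}

Throughout this section a system in $\Q_n$ is written as
\begin{equation}\label{ext}
\dot y=g_0(t,y)+\sum_{i=1}^mg_i(t,y)u_i,\qquad \dot z=a(t,y,u)z+b(t,y,u),
\end{equation}
with $y\in\R^d$ and $z\in\F$. The $y$-system is called the {\em base}. {\em If $d\ge1$, the base is assumed to be assignable.} A feedback which depends only on $(t,y)$ is a {\em base feedback}. Its flow has the form
\[
(y,z)\mapsto\bigl(P(y),\,A(y)z+D(y)\bigr).
\]
The first step is to bring a compact set to a single fibre.

\begin{lem}\label{pinch}
Let $d\ge1$. For every interval $J$ and every $\varepsilon>0$ there are a nonempty open set $O\subset\R^d$, a point $y_J$ and constants $A_J,D_J$ with the following property. For each neighbourhood $U$ of $y_J$, some base feedback on $J$ satisfies
\[
P(O)\subset U,\qquad |A-A_J|\le\varepsilon\ \text{ and }\ |D-D_J|\le\varepsilon\ \text{ on }O.
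\]
Consequently, for all $I$ and all compact $K\subset\R^n$, there are a point $y$ and a compact set $E\subset\F$ with $K\goes_I\{y\}\times E$.
\end{lem}

\begin{proof}
Apply Proposition~\ref{homothety} and Lemma~\ref{family} to the base. Let $O=\{|\xi|<r\}$ at the beginning of $J$. Use the contraction by $2^{-N}$, followed by $\bar u$ for the rest of $J$. As $N\to\infty$, the end points tend to the end point $y_J$ of $\gamma$. For large $N$, all base trajectories and controls stay within $O(r^{3/4})$ of $\gamma$ and $\bar u$. Hence, if $r$ is small, $A$ and $D$ are within $\varepsilon$ of their values along $\gamma$. For the last assertion, let $J$ be the second half of $I$, and use the first half to map the projection of $K$ into $O$.
\end{proof}

Once all states have the same $y$, the base can store one real function of $z$.

\begin{lem}\label{store}
Let $u_\theta$ be a smooth family of controls on $[t_0,t_1]$, with $\theta$ in a compact interval $\Theta$. Let $y_\theta$ be the base trajectories from a common point $y_0$, and suppose that $\theta\mapsto y_\theta(t)$ is an embedding for each $t\in(t_0,t_1]$. Then, for every smooth $h:\F\to\Theta$, the family $u_{h(z)}$ is embedded on every compact subset of $\{y_0\}\times\F$.
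\end{lem}

\begin{proof}
For $t>t_0$ the base component of $X_t(y_0,z)$ determines $h(z)$. Once $h(z)$ is known, the other component is an invertible affine function of $z$. Likewise, a vector in the kernel of $dX_t$ is annihilated by $dh$, and must then be zero.
\end{proof}

There is no bound on the slope of $h$ in this lemma. This is what makes the following folding possible.

\begin{prop}\label{fold}
If $d\ge1$, $\F=\R$ and $a\equiv0$, then \eqref{ext} is compressible.
\end{prop}

\begin{proof}
Here $A\equiv1$. Put $S(\ell)=\{0\}\times[0,\ell]$. An open loop control carries any segment $\{y\}\times[c,c+\ell]$ onto $S(\ell)$, on any interval. By Lemma~\ref{pinch}, on the first half of a given interval, a compact set $K$ satisfies $K\goes S(\ell)$ for some $\ell$. It suffices to prove that
\begin{equation}\label{three4}
S(\ell)\goes_I S(3\ell/4)\qquad\text{for all $I$ and all $\ell>0$}.
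\end{equation}
Indeed, the second half can be divided into any number $N$ of parts, which gives $S(\ell)\goes S((3/4)^N\ell)$ for every $N$, and so $S(\ell)\goes\{0\}$.

Divide $I$ into consecutive intervals $I_1,\dots,I_6$. Let $O$ be given by Lemma~\ref{pinch} for $J=I_5$ and $\varepsilon=\ell/16$.

\smallskip
{\em Step 1: a parameter with a large effect on $z$.}
Since the base is controllable on every interval, some $g_j(t_*,y_*)$ is nonzero with $t_*$ interior to $I_1$. On $I_1$, steer the base from $0$ to $y_*$ at time $t_*$. Then apply $u_j=\theta\in[0,1]$, with the other inputs zero, for a short time $\tau$, and then $u=0$. During the pulse,
\[
\partial_\theta y_\theta(t)=(t-t_*)\bigl(g_j(t_*,y_*)+O(\tau)\bigr),
\]
so Lemma~\ref{store} applies to it. At the end of $I_1$ the points $y_\theta$ form an embedded arc.

On $I_3$, choose a control $u^1$ which steers $(0,0)$ to $(0,0)$, and a control $u^2$ which steers $(0,0)$ to $(0,\ell)$. Let $\zeta\in C_c^\infty(\R^d)$ equal one on both base trajectories. The points whose uncontrolled base trajectory on $I_3$ meets the support of $\zeta$ form a compact set. Choose $y_\infty$ outside it. If $d=1$, give $y_\infty$ the sign of $y_{\theta=1}-y_{\theta=0}$.

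On $I_2$, use a base feedback which sends the end $\theta=0$ of the arc to $0$ and the end $\theta=1$ to $y_\infty$. On $I_3$, use one of the two base feedbacks $\zeta(y)u^i(t)$, $i=1,2$. On $I_4$, use a single base feedback which maps both resulting arcs into $O$.

Let $D_i(\theta)$ be the total increment of $z$ over $I_1,\dots,I_4$. It is continuous in $\theta$. For $\theta=1$ the two motions coincide. For $\theta=0$ the base motions differ only on $I_3$. Hence
\[
D_2(1)-D_1(1)=0,\qquad D_2(0)-D_1(0)=\ell .
\]
One of the two functions, call it $D$, therefore satisfies $|D(0)-D(1)|\ge\ell/2$. Fix the corresponding feedback. Passing to a subinterval, we find $\theta_-,\theta_+$ and a number $\beta$ such that
\[
D(\theta_-)=\beta+\ell/2,\qquad D(\theta_+)=\beta,\qquad
\beta\le D\le\beta+\ell/2\ \text{ between $\theta_-$ and $\theta_+$}.
\]

{\em Step 2: the fold.}
Let $h$ be smooth, with values between $\theta_-$ and $\theta_+$, equal to $\theta_-$ for $z\le7\ell/16$ and to $\theta_+$ for $z\ge9\ell/16$. Give the initial state $(0,z)\in S(\ell)$ the parameter $\theta=h(z)$. By Lemmas~\ref{store} and~\ref{family}, this motion is generated by a feedback. At the end of $I_4$ the base component lies in $O$, and
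\[
z+D(h(z))-\beta\in
\begin{cases}
[\ell/2,\ 15\ell/16], & 0\le z\le7\ell/16,\\
[7\ell/16,\ 17\ell/16], & 7\ell/16\le z\le9\ell/16,\\
[9\ell/16,\ \ell], & 9\ell/16\le z\le\ell .
\end{cases}
\]
The last coordinate thus lies in an interval of length $5\ell/8$. On $I_5$, Lemma~\ref{pinch} leads to a segment of length $5\ell/8+2\varepsilon=3\ell/4$ in one fibre. On $I_6$ this segment is carried onto $S(3\ell/4)$, which proves \eqref{three4}.
\end{proof}

If $a\not\equiv0$, the motions above may stretch the fibre by an unknown factor, and the gain from a fold may be lost. The stretching can itself be exploited whenever the control has some independent influence on it. Consider the auxiliary system formed by the base and the equation
\begin{equation}\label{aux}
\dot\chi=a(t,y,u),\qquad\chi\in\F .
\end{equation}
Each of its orbits projects onto the whole $(t,y)$-space, and translations in $\chi$ permute the orbits. Its Lie rank is therefore constant, and at least $d+1$.

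\begin{prop}\label{lever}
If the auxiliary system has Lie rank at least $d+2$, then \eqref{ext} is compressible.
\end{prop}

\begin{proof}
An {\em affine map} will mean a map $z\mapsto Az+D$ with $A,D\in\F$ and $A\ne0$. Assume first that $d\ge1$.

\smallskip
{\em Step 1: an adjustable dilation or rotation.}
We show that for every interval $J$ there are base points $y_\pm$, an affine map $G$, and a smooth family of affine maps $e_\theta$, $|\theta|\le\theta_0$, such that
\begin{gather}
e_0=\Id,\qquad \partial_\theta e_\theta(z)|_{\theta=0}=\mu(z-c)\quad\text{with }\mu\ne0,\label{slope}\\
\{y_-\}\times E\ \goes_J\ \{y_+\}\times\{Ge_{h(z)}(z):z\in E\}.\label{dial}
\end{gather}
Here $E\subset\F$ is any compact set and $h$ is any smooth function with $|h|\le\theta_0$.

By Lemma~\ref{rank}, one polynomial control has rank $d$ for the base, and another has rank at least $d+1$ for the auxiliary system. Each property follows from the nonvanishing of a minor, which is analytic along the segment joining the two controls. So some polynomial control $\bar u$ has both properties. Let $B$ refer to the base. After shrinking $J=[t_0,t_1]$ we may assume that $B(t_0)\ne0$ and $B(t_1)\ne0$. The control $\bar u$ is used on the discarded parts, which only changes $y_\pm$ and $G$ and conjugates $e_\theta$.

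Call a smooth variation $v$ {\em closed} if $\eta(t)=\int_{t_0}^tBv$ vanishes at $t_1$. Call it {\em simple} if, in addition, the smooth function $\eta(t)/((t-t_0)(t_1-t))$ has no zero on $J$.

A simple variation exists. A short pulse in one input, nonzero at $t_0$, moves $\eta$ away from $0$ to some $\eta_0\ne0$. A similar pulse at $t_1$ moves some $\eta_1\ne0$ to $0$. If $d=1$, choose its sign so that $\eta_0\eta_1>0$. Between the pulses use $X_t(\eta_0)-X_t(0)$, which never vanishes, where $X_t$ is given by Proposition~\ref{linear} for a matrix of positive determinant sending $\eta_0$ to $\eta_1$.

The rank for the auxiliary system exceeds $d$, so some closed variation changes $\chi(t_1)$ to first order. Adding a small multiple of it if necessary, we obtain a simple variation $v$ with the same property. Since the rank for the base is $d$, the implicit function theorem gives a smooth family $u_\theta=\bar u+\theta v+O(\theta^2)$ whose base trajectories $y_\theta$ all run from $y_-=\gamma(t_0)$ to $y_+=\gamma(t_1)$. The function
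\[
\frac{y_\theta(t)-\gamma(t)}{(t-t_0)(t_1-t)}
\]
is smooth, and its derivative in $\theta$ at $\theta=0$ has no zero on $J$. For small $\theta_0$, the map $\theta\mapsto y_\theta(t)$ is thus an embedding for every interior $t$.

Write the action of $u_\theta$ on $z$ as $Ge_\theta$ with $e_0=\Id$. Its linear coefficient is the exponential of the increment of $\chi$, which gives \eqref{slope}. To obtain \eqref{dial}, apply Lemma~\ref{store} on $[t_0,t_1-\delta]$, use $\bar u$ afterwards, and let $\delta\to0$.

\smallskip
{\em Step 2: moving the centre far away.}
Let an interval $I$, a base point $y_0$ and $\nu\in\F\setminus\{0\}$ be given. Apply Step 1 on the second half of $I$. For $R>0$, choose an open loop control on the first half which steers $(y_0,-R\nu/\mu)$ to $(y_-,c)$. It acts on the fibre by
\[
k_R(z)=c+\kappa_R(z+R\nu/\mu),
\]
where nothing is known about $\kappa_R\ne0$.

Suppose that $\kappa_RR^2$ is bounded along some sequence $R\to\infty$. Then $k_R\to c$ uniformly on compact sets along this sequence. Every compact subset of $\{y_0\}\times\F$ is then led to a single point on $I$, and nothing more is needed. We may therefore assume, each time this step is used, that $|\kappa_R|R^2\to\infty$.

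Write $e_\theta(z)=z+\theta\mu(z-c)+\theta^2\bigl(\alpha(\theta)(z-c)+\beta(\theta)\bigr)$ with $\alpha,\beta$ smooth, and put $T_s=k_R^{-1}e_{s/R}\,k_R$. Then
\[
T_s(z)=z+s\nu+\frac{s\mu z}{R}+\frac{s^2}{R^2}\,\alpha(s/R)\Bigl(z+\frac{R\nu}{\mu}\Bigr)+\frac{s^2\beta(s/R)}{\kappa_RR^2}.
\]
As $R\to\infty$, the maps $T_s$ tend to the translations $z\mapsto z+s\nu$, in $C^1$ on bounded sets of $(s,z)$. By \eqref{dial}, with $G_R=Gk_R$,
\begin{equation}\label{move}
\{y_0\}\times E\ \goes_I\ \{y_+\}\times\{G_RT_{h(z)}(z):z\in E\}\qquad\text{whenever }|h|\le\theta_0R .
\end{equation}

{\em Step 3: compression.}
By Lemma~\ref{pinch} it suffices to lead $\{y_0\}\times E$ to a point, where $E=\{|z|\le\ell\}$. The functions $h$ below are extended to $\F$ by cutoffs.

If $\F=\R$, take $\nu=1$. For large $R$, the map $F(s)=T_s^{-1}(0)$ is close to $s\mapsto-s$, so it embeds $[-\ell-1,\ell+1]$ onto a neighbourhood of $E$. With $h=F^{-1}$, the right side of \eqref{move} is a point.

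If $\F=\C$, use Step 2 on two consecutive intervals. On the first take $\nu=1$ and fix a large $R$, which gives $T_s$ and $G_R$. On the second, start from $y_+$ and take for $\nu$ the linear coefficient of $G_R$ multiplied by $i$. Let $\widetilde T_s$ be the resulting family, and put $T'_s=G_R^{-1}\widetilde T_sG_R$. If the second parameter $R$ is large enough, $T'_s$ is as close as desired to $z\mapsto z+is$. The map
\[
F(s_1+is_2)=T_{s_1}^{-1}(T'_{s_2})^{-1}(0),\qqu|s_1|,|s_2|\le\ell+1,
\]
is then close to $-\Id$ in $C^1$, so it is an embedding onto a neighbourhood of $E$. The closeness required here depends only on $\ell$, so the two choices can be made in the stated order.

On the first interval take $h=\operatorname{Re}F^{-1}$. Then $T_{h(z)}(z)$ lies on the arc $\Gamma=\{(T'_s)^{-1}(0):|s|\le\ell+1\}$, so $E$ is led to $G_R(\Gamma)$. On the second take $h=\operatorname{Im}(F^{-1}\circ G_R^{-1})$. Then $\widetilde T_{h(z)}(z)=G_R(0)$ for all $z\in G_R(\Gamma)$, so this arc is led to a point.

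\smallskip
{\em Step 4: the case $d=0$.}
Now $a=a_0(t)+\sum a_j(t)u_j$, and the hypothesis says that $a_j\not\equiv0$ for some $j\ge1$. Choose $t_*$ inside $J$ with $a_j(t_*)\ne0$. The flow $e_\theta$ of the affine field $Y=f_j(t_*,\cdot)$ satisfies \eqref{slope}. As before, the motion on the rest of $J$ only contributes fixed affine maps.

Relation \eqref{dial} remains true for those $h$ which satisfy $h(e_\theta z)=h(z)-\theta$ for $z\in E$ and $\theta$ between $0$ and $h(z)$. Indeed, for such $h$ the time-$N$ flow of $hY$ sends $z\in E$ to $e_\theta(z)$ with $\theta=(1-\exp(-N))h(z)$. This flow is the limit, as $\tau\to0$, of the motions under $u_j=Nh(z)/\tau$ on $[t_*,t_*+\tau]$. It remains to let $N\to\infty$.

The families $T_s$ and $T'_s$ are now one-parameter groups. Each function $h$ in Step 3 is the flow time needed to reach $\Gamma$ or the final point, so it has the required property. Steps 2 and 3 therefore apply unchanged.
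\end{proof}

\section{The Closed Loop Flow and its Analysis}

\begin{thm}\label{main}
Let $\Sigma$ satisfy H1. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\Sigma$ is strongly controllable, that is, H2 holds.
\item[(ii)] For every $T>0$, every compact $K\subset\R^n$ and every $\Phi\in\Diff(\R^n)$, there is a feedback $u\in C_c^\infty((0,T)\times\R^n;\R^m)$ under which $x(T)=\Phi(x(0))$ for all $x(0)\in K$.
\end{itemize}
\end{thm}

\begin{proof}
Clearly (ii) implies (i). Statement (ii) does not depend on the coordinates. By Proposition~\ref{normal}, it is therefore enough to show that every system in $\Q_n$ is assignable. Assume this in all dimensions below $n$. Since $\Q_n$ is preserved by time reversal, Proposition~\ref{criterion} reduces the task to proving that every system in $\Q_n$ is compressible.

Write the system as \eqref{ext}. If the auxiliary system \eqref{aux} has Lie rank at least $d+2$, Proposition~\ref{lever} applies.

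Otherwise the Lie rank is $d+1$ everywhere. The Lie algebra then spans an analytic involutive distribution which is invariant under translations in $\chi$ and projects isomorphically to the $(t,y)$-space. Such a distribution is the kernel of $d\chi-\omega$, where $\omega$ is a closed analytic $\F$-valued form on $\R^{1+d}$. Write $\omega=d\psi$. Along every trajectory, $a$ is the time derivative of $\psi(t,y)$. The new coordinate $w=\exp(-\psi(t,y))\,z$ thus satisfies
\[
\dot w=\exp(-\psi(t,y))\,b(t,y,u).
\]
This change preserves membership in $\Q_n$ and compressibility. After $w$ is split into real coordinates, the last equation is a pure integrator over a base in $\Q_{n-1}$.

If $n\ge2$, Proposition~\ref{fold} applies. If $n=1$, the system is $\dot w=b_0(t)+b_1(t)^Tu$, where $b_1$ is analytic and not identically zero. The feedback $u=-Nb_1(t)w$ then compresses every compact set to $0$ as $N\to\infty$.
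\end{proof}

\begin{cor}\label{stab}
Assume H1 and H2, and let $T>0$ and $0<\lambda<1$.
\begin{itemize}
\item[(a)] For every $R>0$ there is a smooth $T$-periodic feedback under which
\[
x(kT)=\lambda^kx(0)\qquad\text{for all }x(0)\in B_R,\ k\ge0 .
\]
The solution $x_*$ with $x_*(0)=0$ is $T$-periodic. For some constant $C$, these solutions satisfy $|x(t)-x_*(t)|\le C\lambda^{t/T}|x(0)|$ for all $t\ge0$.
\item[(b)] There is a smooth feedback on $[0,\infty)\times\R^n$ under which every solution, from any initial time and state, exists in the future and satisfies $x((k+1)T)=\lambda x(kT)$ for all sufficiently large $k$.
\end{itemize}
\end{cor}

\begin{proof}
For (a), apply Theorem~\ref{main} with $\Phi=\lambda\Id$ and $K=B_R$, and repeat the feedback periodically. The estimate holds because the flows from time $0$ to the times in $[0,T]$ are uniformly Lipschitz on $B_R$.

For (b), suppose that the feedback is defined on $[0,kT]$. Consider the solutions which start in $B_k$ at some time in $[0,kT]$. Their values at time $kT$ form a compact set $K_k$. On $[kT,(k+1)T]$ use an admissible feedback which realizes $\lambda\Id$ on $K_k$. Every solution has $x(kT)\in K_k$ for all large $k$.
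\end{proof}

\begin{rem}\leavevmode
\begin{itemize}
\item Let $c_1|x|^2\le V(x)\le c_2|x|^2$ on $B_R$, with $c_1>0$. The Lyapunov type functions of \cite{MT03} are of this kind. If $\lambda^2\le c_1/(2c_2)$, the feedback in (a) at least halves $V$ in each period.
\item The map $\Phi$ may be the flow of any complete smooth vector field. On compact sets, $\Sigma$ thus reproduces at time $T$ any such closed loop flow of the Lie bracket extension used in \cite{MT03}.
\item The Liouville equation of $\Sigma$ \cite{BRO07} can be steered exactly, in any time, from a compactly supported measure to its image under any $\Phi\in\Diff(\R^n)$.
\end{itemize}
\end{rem}

\section{Three Examples on the Limits of the Result}

\begin{exmp}[The periodic solution cannot be replaced by the equilibrium]\label{ex1}
Consider
\[
\dot x_1=u,\qquad\dot x_2=x_1^2+x_1^3 .
\]
The Lie algebra is nilpotent, of dimension five. To check H2, let $x_1$ visit a large positive and a large negative value, with fast transitions. The two waiting times can be adjusted to give any change of $x_2$. Thus Corollary~\ref{stab} applies.

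However, $x_2$ cannot decrease while $|x_1|\le1$. No trajectory from $(0,\delta)$ with $\delta>0$ converges to the origin without leaving $B_1$. Hence no control law of any kind makes the origin asymptotically stable. In particular, the additional bound on the control assumed in the stability theorem of \cite{MT03} is a real restriction.

Every open loop flow over a time $T\ge0$ has the form $(x_1,x_2)\mapsto(x_1+c,\ x_2+Tx_1^3+q(x_1))$, where $q$ is a polynomial of degree at most two. So $\exp(-f_0)$ is not an open loop flow, and strong controllability does not pass to the group $H$.
\end{exmp}

\begin{exmp}[The compact set cannot be replaced by $\R^n$]
The double integrator $\dot x_1=x_2$, $\dot x_2=u$ satisfies H1 and H2. Take any smooth feedback whose solutions all exist on $[0,T]$. Let $\delta(t)$ be the derivative of $x(t)$ with respect to $x_1(0)$, so that $\dot\delta_1=\delta_2$. The continuous argument of $\delta_1+i\delta_2$ starts at $0$, and has derivative $-1$ whenever it equals $\pi/2$. It therefore stays below $\pi/2$. Its value at time $T$ is a continuous function of $x(0)$ which is bounded above.

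Identify $\R^2$ with $\C$ and let $\Phi(x)=\exp(i|x|^2)\,x$. At $x=is$ we have $\partial\Phi/\partial x_1=\exp(is^2)$, whose continuous argument is unbounded above. So $\Phi$ is not a closed loop flow on the whole plane.
\end{exmp}

\begin{exmp}[Strong controllability alone is insufficient]
Let $x,y,u\in\R^2$ and
\[
\dot x=y_1^2X_+(x)+y_2^2X_-(x),\qquad\dot y=u,\qquad
X_\pm(x)=\bigl(x_2,\ x_1-x_1^3\pm\tfrac14\bigr).
\]
After a change of time, $x_1$ solves $x_1''=x_1-x_1^3+w$ with $|w|\le1/4$. Hence all open loop solutions exist globally.

The fields $X_\pm$ are Hamiltonian with proper Hamiltonians, so each has a dense set of Poisson stable points. They satisfy the rank condition, since $X_+-X_-=\frac12\partial_2$ and $[\partial_2,X_+]=\partial_1$. A family with these two properties joins any two points by finitely many forward arcs \cite[Ch.~8]{AS04}. Each arc is produced, in as short a time as desired, by a pulse in $y_1$ or $y_2$ with a prescribed integral of the square. As $y$ can be brought to and from $0$ in any time, H2 holds.

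Put $p=x_1+x_2$ and $q=x_1-x_2$. Then
\[
\dot p=|y|^2(p-x_1^3+w),\qquad\dot q=|y|^2(-q+x_1^3-w).
\]
In the square $|p|,|q|\le1/2$ we have $|x_1^3-w|\le3/8$. There, $|q|$ cannot increase when $|q|\ge3/8$, and $|p|$ cannot decrease when $|p|\ge3/8$.

We apply Wa\.zewski's argument \cite{WAZ47} to the segment $K=\{q=0,\ |p|\le9/20,\ y=0\}$. Consider trajectories on $[0,T]$ which depend continuously on the initial state in $K$. Let $K_\pm$ be the set of initial states for which, at some time $t$, $\pm p(t)>2/5$ while $|p|<1/2$ on $[0,t]$. These two sets are nonempty and open in $K$, and they are disjoint by the preceding paragraph. Since $K$ is connected, some initial state belongs to neither. Its trajectory satisfies $|p|\le2/5$ on $[0,T]$.

Thus $K$ cannot be moved into $\{p>1\}$ in any time, either by smooth feedback or by open loop controls which depend continuously on the sampled state. Every point with $y=0$ is an equilibrium, so the origin may be placed in $\{p>1\}$. The conclusions of Theorem~\ref{main}(ii) and Corollary~\ref{stab}(a) then both fail.
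\end{exmp}

\section{Conclusions}

For systems satisfying H1, the ability to steer single points quickly already implies the ability to assign the whole flow, on any compact set, by smooth feedback. The nilpotency hypothesis of \cite{MT03} was introduced there to make a computation possible. It also removes a topological obstruction which is present for other strongly controllable systems, and solvability is enough for that purpose.

The construction uses finitely many of the point-to-point controls supplied by H2, together with local corrections along nonsingular trajectories. It gives no estimate of the size of the feedback, or of the excursions between the instants $kT$. Whether Theorem~\ref{main} holds for every finite dimensional Lie algebra, and in particular for all bilinear systems on $\R^n$, is not settled here.

\appendix

\section{Proof of Proposition~\ref{homothety}}\label{appA}

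Fix a nonzero $\varphi\in C_c^\infty((0,1))$ with $0\le\varphi\le1$. For an interval $I$ with left end $t_I$, put
\begin{equation}\label{gram}
\varphi_I(t)=\varphi\Bigl(\frac{t-t_I}{|I|}\Bigr),\qquad
W_t=\int_{t_I}^t\varphi_IBB^T,\qquad W=\int_I\varphi_IBB^T .
\end{equation}
Below, $c$ and $C$ denote positive constants independent of $I\subset J$.

Since $B$ is analytic and the rank is $n$, compactness gives an integer $q$ such that $\sum_{j\le q}|p^TB^{(j)}(t)|\ge c$ for all $t\in J$ and all unit vectors $p$. Norms on polynomials of degree at most $q$ are equivalent. By Taylor's formula, the norm of $s\mapsto p^TB(t_I+|I|s)$ in $L^2(\varphi\,ds)$ is therefore at least $c|I|^q-C|I|^{q+1}$. Using compactness again for the intervals which are not short, we obtain
\[
W\ge\omega\,\Id,\qquad\text{where }\ \omega=c|I|^{2q+1}\le1 .
\]

We first realize $\xi\mapsto\kappa\xi$ on $B_\rho$ during $I$, for $\kappa\in\{1/2,2\}$ and $\rho\le c\omega^4$. The control $v=\varphi_IB^Tp$ and the initial state $\xi$ give the solution
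\[
\xi+W_tp+Z_t(\xi,p).
\]
The map $Z_t$ and its differential vanish at $0$. Its second derivatives are bounded by $C$ on a fixed ball, since $0\le\varphi_I\le1$. For $|\xi|\le\rho$ and $|p|\le2\rho/\omega$ it follows that
\[
|Z_t|\le C\rho^2/\omega^2,\qquad\|DZ_t\|\le C\rho/\omega .
\]
Let $Z$ be the value of $Z_t$ at the end of $I$. The required end point condition is
\[
p=W^{-1}\bigl((\kappa-1)\xi-Z(\xi,p)\bigr).
\]
Its right side is a contraction of the ball $|p|\le2\rho/\omega$ into its interior. There is thus a solution $p(\xi)$, smooth near $B_\rho$, with $\|Dp\|\le C/\omega$.

The differential of $\xi\mapsto Z_t(\xi,p(\xi))$ is bounded by $C\rho/\omega^2$. The resulting family therefore satisfies
\[
\|DX_t-L_t\|\le C\rho/\omega^3,\qquad L_t=\Id+(\kappa-1)W_tW^{-1}.
\]
The matrix $W^{-1/2}L_tW^{1/2}$ is symmetric with spectrum in $[1/2,2]$, so $\|L_t^{-1}\|\le C/\omega$. Hence $\|L_t^{-1}DX_t-\Id\|\le C\rho/\omega^4\le1/2$ on the convex set $B_\rho$, and the family is embedded. Along it, $|\xi|+|v|\le C\rho/\omega\le C\rho^{3/4}$.

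Now put $s_0=0$ and $I_k=[t_0+s_{k-1},t_0+s_k]$. This interval has length $|J|/(3k(k+1))$, so the corresponding number $\omega_k$ decreases only polynomially in $k$. If $r_0$ is small, then $2^{1-k}r_0\le c\omega_k^4$ for every $k$. Halving $B_{2^{1-k}r}$ on $I_k$, for $k=1,\dots,N$, gives the first family. Doubling $B_{2^{-k}r}$ on $[t_1-s_k,t_1-s_{k-1}]$, for $k=N,\dots,1$, gives the second. \qed

\section{Proof of Proposition~\ref{linear}}\label{appB}

Call a map of $\R^n$ {\em attainable} on $I$ if it is the final map of a family on $I$ of the kind described in the proposition. Attainable maps can be composed over adjacent intervals. We use the notation \eqref{gram}. Part (a) below is the monotonicity argument of \cite{RAG24}, and part (b) adapts \cite{AG24} to time-varying systems.

\smallskip
(a) {\em A smooth map $G$ is attainable on $I$ if $\delta^TW^{-1}DG(\eta)\delta>0$ for all $\eta$ and all $\delta\ne0$.}
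The control $w=\varphi_IB^TW^{-1}(G(\eta)-\eta)$ gives
\[
X_t(\eta)=\eta+W_tW^{-1}(G(\eta)-\eta).
\]
Let $\delta=\eta-\eta'\ne0$ and $e=G(\eta)-G(\eta')$. Integration along the segment gives $\delta^TW^{-1}e>0$. Suppose that $X_t(\eta)=X_t(\eta')$, and put $p=W^{-1}(e-\delta)$. Then $\delta=-W_tp$ and $e=(W-W_t)p$. Since $0\le W_t\le W$,
\[
\delta^TW^{-1}e=-p^T(W_t-W_tW^{-1}W_t)\,p\le0,
\]
a contradiction. The same computation with $e=DG(\eta)\delta$ shows that $X_t$ is an immersion.

\smallskip
(b) {\em Every matrix of positive determinant is attainable on every interval.}
Let $\mathcal P$ be the set of symmetric positive definite matrices. By (a), every element of $W\mathcal P$ is attainable. Five consecutive subintervals thus give all elements of $W^{(5)}\mathcal P\cdots W^{(1)}\mathcal P$. Since $\mathcal PA=A^{-T}\mathcal P$ for invertible $A$, this set equals $A_0\mathcal P^5$ for some $A_0$ with positive determinant. By Ballantine's theorem \cite{BAL68}, every real matrix of positive determinant is a product of five elements of $\mathcal P$. The claim follows.

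\smallskip
(c) {\em Every smooth map $G$ with $\|DG-\Id\|<1$ is attainable on every interval.}
Divide the interval into three parts, and let $W$ belong to the middle one. The map $W^{1/2}\circ G\circ W^{-1/2}$ satisfies the condition in (a). By (b), it can be preceded by $W^{1/2}$ and followed by $W^{-1/2}$.

\smallskip
(d) The maps $\eta\mapsto s\Psi(0)+(\Psi(s\eta)-\Psi(0))/s$ join $\Psi$ to the matrix $D\Psi(0)$, which has positive determinant. So $\Psi$ is smoothly isotopic to the identity. Cut off the generating field of the isotopy away from the trajectories of $K$, and divide the resulting flow into short steps. This expresses $\Psi$ on $K$ as a finite composition of maps covered by (c). Assigning one subinterval of $J$ to each of them completes the proof. \qed

\end{document}
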